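\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbf E}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prob}{\operatorname{Prob}}
\newcommand{\bcal}{\mathcal B}
\newcommand{\dcal}{\mathcal D}
\newcommand{\ecal}{\mathcal E}
\newcommand{\mcal}{\mathcal M}
\newcommand{\ocal}{\mathcal O}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\wt}{\widetilde}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}

\title[Overcrowding in non-Hermitian metrics]
{Overcrowding of random zeros in non-Hermitian metrics}
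\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $s_N$ be a Gaussian random holomorphic section of the $N$-th power of a
positive line bundle on a compact manifold of dimension $m$, and let $U$ be an
open set whose boundary has measure zero. Shiffman, Zelditch and Zrebiec showed
that the K\"ahler volume of the zero set in $U$ deviates from its mean by
$\de N$ with probability at most $\exp(-cN^{m+1})$. We show that for $m\ge2$
this estimate holds for the volume in a continuous Riemannian metric if and
only if the metric is Hermitian on $U$. For every other such metric there is an
explicit interval around the mean, inside which deviations have probability
$\exp(-(J+o(1))N^m)$ with $0<J<\infty$, and beyond which the bound
$\exp(-cN^{m+1})$ returns. We deduce this from a large deviation principle for
the tangent hyperplanes of the zero set. We also determine all limiting
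distributions of tangent hyperplanes of smooth divisors of these sections.
\end{abstract}

\maketitle

\section{Introduction}

This article determines how far the overcrowding and undercrowding estimates of
Shiffman, Zelditch and Zrebiec \cite{SZZ} depend on the way the zero set is
measured. Our main results are lower bounds. They show that the exponent $m+1$
of \cite{SZZ} drops to $m$ as soon as the metric is not compatible with the
complex structure, and they locate the size of deviation at which it is
restored.

We use the notation of \cite{SZZ}. Let $(L,h)$ be a positive Hermitian
holomorphic line bundle over a compact connected complex manifold $M$ of
dimension $m$. \emph{We assume throughout that $m\ge2$.} Put
$\om=\frac i2\Theta_h$ and $dV=\om^m/m!$, and let $\ga_N$ be the standard
Gaussian measure of the resulting $L^2$ inner product on $H^0(M,L^N)$. Write
$Z_{s_N}$ for the zero divisor of $s_N$. Theorem 1.5 of \cite{SZZ} says that
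for each smooth $(m-1,m-1)$-form $\varphi$ and each $\de>0$ there is $c>0$ with
\begin{equation}\label{szz}
\ga_N\left\{\left|\frac1N\int_{Z_{s_N}}\varphi-\frac1\pi\int_M\om\wedge\varphi
\right|>\de\right\}\le e^{-cN^{m+1}}\qquad\text{for }N\gg0 .
\end{equation}
The same bound is derived there for the volume of $Z_{s_N}\cap U$ in two
metrics: the K\"ahler metric $\om$ and, for $\mathrm{SU}(m+1)$ polynomials, the
Euclidean metric \cite[Theorem 1.1, Corollary 1.3]{SZZ}.

To treat other metrics, let $Y\to M$ be the bundle of complex tangent
hyperplanes. We identify the hyperplane $\ker\xi$ with the class $[\xi]$ of the
$(1,0)$-covector $\xi$, so that $Y_x\cong\CP^{m-1}$. Let $\sigma$ be the
unitarily invariant probability measure on a fiber. We call a function on
$Y_x$ \emph{Hermitian} if it equals $A(\xi)/|\xi|^2$ for a Hermitian form $A$.
We call a probability measure $\nu$ on $Y_x$ \emph{balanced} if it gives every
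Hermitian function the same integral as $\sigma$ does. For example, the uniform
measure on $m$ mutually orthogonal covectors is balanced. For a real function
$F\in C(Y)$, with restrictions $F_x$ to the fibers, and an open set $U$, put
\begin{equation}\label{v}
\begin{gathered}
v_*=\frac m\pi\int_U\sigma(F_x)\,dV,\\
v_-=\frac m\pi\int_U\min_{\nu\text{ balanced}}\nu(F_x)\,dV,\qquad
v_+=\frac m\pi\int_U\max_{\nu\text{ balanced}}\nu(F_x)\,dV .
\end{gathered}
\end{equation}
A continuous Riemannian metric $g$ defines a positive function $F^g\in C(Y)$,
the ratio of the volume elements that $g$ and $\om$ induce on a hyperplane.

\begin{theo}\label{volumes}
Let $U\subset M$ be open, with $\partial U$ of measure zero. Let $g$ be a
continuous Riemannian metric on $M$ that fails to be Hermitian at some point of
$U$. Put $V_N=\frac1N\vol^g_{2m-2}(Z_{s_N}\cap U)$, and define $v_*,v_\pm$ by
\eqref{v} with $F=F^g$. Then $0<v_-<v_*<v_+$, and the following hold.
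\begin{itemize}
\item[(a)] There is a convex function $J:(v_-,v_+)\to[0,\infty)$, which vanishes
only at $v_*$ and tends to $\infty$ at both endpoints, such that
\begin{align*}
\ga_N\{V_N\ge v\}&=e^{-(J(v)+o(1))N^m}\qquad\text{for }v_*<v<v_+,\\
\ga_N\{V_N\le v\}&=e^{-(J(v)+o(1))N^m}\qquad\text{for }v_-<v<v_* .
\end{align*}
\item[(b)] For each $\de>0$ there is $c>0$ such that
$$\ga_N\{V_N\notin[v_--\de,\,v_++\de]\}\le e^{-cN^{m+1}}
\qquad\text{for }N\gg0 .$$
\end{itemize}
If instead $g$ is Hermitian on $U$, then $v_-=v_*=v_+$ and {\rm(b)} still holds.
\end{theo}

The exponent in (b) is sharp when $\de<v_-$ and some section of $L$ has no zero
on $\overline U$, by the lower bound for the hole probability in
\cite[Theorem 1.4]{SZZ}. In that case the lower tail of $V_N$ changes speed from
$N^m$ to $N^{m+1}$ exactly at $v_-$.

For an example, take $M=\C^2/\sqrt\pi(\Z+i\Z)^2$ with $\om$ Euclidean, write
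$z=x+iy$, and let $g=a|dx|^2+b|dy|^2$ with $a\ne b$ positive. On the line
spanned by a unit vector $\zeta$ we have
$F^g=\big(ab+\frac14(a-b)^2t^2\big)^{1/2}$, where
$t=2\operatorname{Im}(\zeta_1\bar\zeta_2)$. The pair of lines through
$(1,0),(0,1)$ is balanced and minimizes $F^g$. The pair through $(1,\pm i)$ is
balanced and maximizes it. So the thresholds are a geometric and an arithmetic
mean:
$$v_-=\frac2\pi\vol(U)\,\sqrt{ab},\qquad v_+=\frac2\pi\vol(U)\,\frac{a+b}2 .$$

The same dichotomy holds for all continuous functions of the tangent plane.
The fiberwise Hermitian ones are precisely those given by real
$(m-1,m-1)$-forms, so \eqref{szz} extends to no other such integrand.

\begin{theo}\label{integrands}
Let $U$ be open, with $\partial U$ of measure zero, let $F\in C(Y)$, and put
$$X_N=\frac1N\int_{Z_{s_N}\cap U}F(x,T_xZ_{s_N})\,d\vol_{2m-2}(x).$$
If $F_x$ is Hermitian for all $x\in U$, then for every $\de>0$ there is $c>0$
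with $\ga_N\{|X_N-v_*|>\de\}\le e^{-cN^{m+1}}$ for $N\gg0$. Otherwise, for all
sufficiently small $\de>0$, the limit
$$\lim_{N\to\infty}-N^{-m}\log\ga_N\{|X_N-v_*|>\de\}$$
exists and is finite and positive.
\end{theo}

Both theorems come from a statement about the \emph{tangent measure} $\mu_N$ of
$s_N$. This is the measure on $Y$ given by
$$\mu_N(F)=\frac1N\int_{Z_{s_N}}F(x,T_xZ_{s_N})\,d\vol_{2m-2}(x),$$
where we integrate over regular points, with multiplicities. It belongs to the
compact convex set $\mcal$ of positive measures on $Y$ of mass
$\frac m\pi\vol(M)$, with the weak topology. A positive measure $\mu$ on $Y$
defines a positive $(1,1)$-current $T_\mu$: the value $T_\mu(\varphi)$ is the
$\mu$-integral of the ratio of $\varphi|_H$ to the volume form of the
hyperplane $H$. Thus $T_{\mu_N}=\frac1N[Z_{s_N}]$. Put
$$\bcal=\{\mu\in\mcal:T_\mu=\om/\pi\},\qquad
\mu_*(F)=\frac m\pi\int_M\sigma(F_x)\,dV .$$
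Then $\mu_*\in\bcal$. By \eqref{szz} and a finite covering, for every closed
$\mathcal K\subset\mcal$ disjoint from $\bcal$ there is $c>0$ with
\begin{equation}\label{rigid}
\ga_N\{\mu_N\in\mathcal K\}\le e^{-cN^{m+1}}\qquad\text{for }N\gg0 .
\end{equation}
We show that $\bcal$ cannot be replaced here by any smaller closed set.

\begin{theo}\label{main}
There is a convex, unitarily invariant function $p:C(\CP^{m-1})\to\R$,
depending only on $m$, such that $\mu_N$ satisfies a large deviation principle
on $\mcal$ with speed $N^m$ and rate function
$$I(\mu)=\sup_{F\in C(Y)}\left\{\mu(F)-\int_Mp(F_x)\,dV\right\}.$$
Moreover:
\begin{itemize}
\item[(i)] $I(\mu)=0$ if and only if $\mu=\mu_*$;
\item[(ii)] if $I(\mu)<\infty$, then $\mu\in\bcal$ and $\mu$ is absolutely
continuous with respect to $\mu_*$;
\item[(iii)] the set $\{I<\infty\}$ is dense in $\bcal$.
\end{itemize}
In particular, for every open $\ocal\subset\mcal$ that meets $\bcal$ there is
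$C$ such that $\ga_N\{\mu_N\in\ocal\}\ge e^{-CN^m}$ for $N\gg0$.
\end{theo}

By varying $h$, we find all limits of tangent measures of divisors.

\begin{theo}\label{limits}
For $\mu\in\mcal$ the following are equivalent.
\begin{itemize}
\item[(i)] The current $T_\mu$ is closed and represents $c_1(L)$.
\item[(ii)] For every neighborhood $\ocal$ of $\mu$ there is $C$ such that
$\ga_N\{\mu_N\in\ocal\}\ge e^{-CN^{m+1}}$ for $N\gg0$.
\item[(iii)] There are sections $s_N\in H^0(M,L^N)$, $N\gg0$, with smooth
divisors, whose tangent measures converge to $\mu$.
\end{itemize}
\end{theo}

Let us place these results among earlier ones. On Riemann surfaces, the
estimates of \cite{SZZ} were refined to large deviation principles by Zeitouni
and Zelditch \cite{ZZ,Ze}, and the hole event was analyzed by Dinh, Ghosh and Wu
\cite{DGW} and by Wu and Xie \cite{WX}. Zhu \cite{Zh} studied the exact decay of
hole probabilities of polydiscs for $\mathrm{SU}(m+1)$ polynomials, and Drewitz,
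Liu and Marinescu \cite{DLM} extended the estimates to noncompact manifolds.
These works concern the current of integration, at speed $N^{m+1}$. The
deviations found here leave the limiting current unchanged, and they have no
analogue in dimension one. The closest work we know on nonlinear statistics of
the zero set is that of Gayet \cite{Ga} and of Ancona and Gayet \cite{AG}. The
latter computes the mean proportion of a random curve on which the curvature
lies in a given range, and proves probability bounds that are uniform in the
degree. The counterpart for currents of the implication (i)$\Rightarrow$(iii) in
Theorem \ref{limits} is Demailly's approximation by divisors \cite{De}. The
analogous problem of prescribing the tangent planes of real surfaces was
studied by Burago and Ivanov \cite{BI}.

The lower bound rests on the following construction. A finitely supported
balanced measure amounts to a decomposition $|z|^2=\sum_j|\ell_j(z)|^2$ with
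complex linear forms $\ell_j$. The product of Weierstrass sigma functions of the
$\ell_j$ then has exactly the growth $e^{|z|^2/2}$ permitted by the rescaled
line bundle, and its zero set consists of hyperplanes in the prescribed
directions. Adding a large fixed multiple of this product to the random section
costs only a bounded amount of entropy per ball of radius $1/\sqrt N$
(\S\ref{s-lower}). This is a version of the barrier method \cite{NS,Ga} in which
the barrier fills all of space. To pass to $M$ and obtain exact rates, we split
the random section into independent pieces by means of white noise, an idea used
for stationary Gaussian processes in \cite{DV} and for the Gaussian entire
function in \cite{Ts}. The errors are controlled in \S\ref{s-local} by the
almost independence argument of \cite{NSV,SZZ}.

Two questions remain open. We have no closed formula for $p$, and we do not know
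how fast $J$ grows at $v_\pm$, or the order of the tails at the thresholds
themselves. We also treat only one section. It would be interesting to find the
analogue of Theorem \ref{main}(iii) for the tangent planes of the common zeros
of $k$ sections, $1<k<m$.

\section{Background}\label{background}

\subsection{Tangent measures}
We normalize lengths of covectors so that $|dz_j|=1$ when
$\om=\frac i2\sum dz_j\wedge d\bar z_j$. Disintegrate a positive measure on $Y$
as $\mu=\int\nu_x\,d\bar\mu(x)$, with probability measures $\nu_x$ on the
fibers. Then $\bar\mu$ is the trace measure of $T_\mu$, and the density of
$T_\mu$ with respect to $\bar\mu$ is
\begin{equation}\label{density}
\int_{Y_x}\frac i2\,\frac{\xi\wedge\bar\xi}{|\xi|^2}\,d\nu_x([\xi]).
\end{equation}
Hence $\mu\in\bcal$ if and only if $\bar\mu=\frac m\pi dV$ and almost every
$\nu_x$ is balanced. If the form \eqref{density} has rank one, then
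$\nu_x$-almost every $\xi$ vanishes on its kernel, so $\nu_x$ is the point mass
at that kernel. This proves:

\begin{lem}\label{rank}
If $T_\mu=T_{\mu'}$ and the density of this current has rank one
$\bar\mu$-almost everywhere, then $\mu=\mu'$.
\end{lem}

For a holomorphic function $u\not\equiv0$ on a ball $\Omega\subset\C^m$, let
$\tau_u$ be the Euclidean volume measure of its divisor, lifted to
$\Omega\times\CP^{m-1}$ by the tangent hyperplane.

\begin{lem}\label{cont}
If $u_j\to u\not\equiv0$ locally uniformly on $\Omega$, then
$\tau_{u_j}\to\tau_u$ against compactly supported continuous functions.
\end{lem}

\begin{proof}
We have $\log|u_j|\to\log|u|$ in $L^1_{\rm loc}$, so $[Z_{u_j}]\to[Z_u]$ by the
Poincar\'e--Lelong formula. Thus the $\tau_{u_j}$ have locally bounded mass, and
every subsequential limit has current $[Z_u]$. This current has rank one almost
everywhere, so Lemma \ref{rank} applies.
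\end{proof}

\subsection{The rescaled Szeg\H o kernel}
We give $M$ the metric $N\om$, with distance $\dist_N$, balls $B(x,r)$ and volume
element $dx=N^m dV$. The pointwise norm of a section is written $\|u(x)\|$. The
section $f=N^{-m/2}s_N$ is a standard Gaussian vector of the subspace
$H^0(M,L^N)\subset L^2(dx)$, whose dimension is $O(N^m)$. Its covariance is the
kernel $P_N(x,y)$ of the orthogonal projection $P_N$ onto this subspace. By
\cite[Proposition 2.1]{SZZ} and the diagonal asymptotics recalled there, for
every $k$,
\begin{equation}\label{decay}
\|P_N(x,y)\|\le C_k\,(1+\dist_N(x,y))^{-k}.
\end{equation}

Fix a finite holomorphic atlas trivializing $L$, each chart being relatively
compact in a larger one. A \emph{scaled chart} at $x$ is a map
$\psi(z)=x+N^{-1/2}Sz$, where $S:\C^m\to(T_xM,\om)$ is complex linear and is an
isometry up to an error $O(N^{-1/4})$. Multiplying the local frame of $L^N$ by
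the exponential of a quadratic polynomial, we obtain a frame $e$ such that
$-\log\|e\|^2$ vanishes to second order at $0$ and tends to $|z|^2$ in
$C^\infty_{\rm loc}(\C^m)$. We use it to read sections as holomorphic functions.
In scaled charts, $N\om$ tends to the Euclidean metric and
\begin{equation}\label{scaling}
P_N(z,w)\longrightarrow P(z,w):=\pi^{-m}e^{z\cdot\bar w}
\end{equation}
locally uniformly, and uniformly in the chart \cite[Theorem 3.1]{BSZ},
\cite{SZ}. Cauchy's estimates give, for holomorphic $u$ and $N\gg0$,
\begin{equation}\label{submean}
\|u(x)\|^2+\|\nabla u(x)\|^2\le C\int_{B(x,1)}\|u\|^2 .
\end{equation}
On $\C^m$ we put $\|u(z)\|=|u(z)|e^{-|z|^2/2}$. Then $P$ is the kernel of the
projection onto the Bargmann--Fock space, and
$\|P(z,w)\|=\pi^{-m}e^{-|z-w|^2/2}$.

Finally, let $W$ be complex white noise on one of these $L^2$ spaces. If $A$ is
a Hilbert--Schmidt operator, then $AW$ is a Gaussian vector with covariance
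$AA^*$. For $0\le t\|A\|_{\rm op}^2\le\frac12$ we have
\begin{equation}\label{quad}
\E\, e^{t\|AW\|_{L^2}^2}=\det(1-tAA^*)^{-1}\le e^{2t\|A\|^2_{HS}} .
\end{equation}

\section{Large deviations of the local volume}\label{s-local}

Fix a continuous $\chi\ge0$ on $[0,\infty)$, vanishing on $[1,\infty)$, with
$\int_{\C^m}\chi(|z|)\,dz=1$. For $u\in H^0(M,L^N)\setminus\{0\}$ and $K>0$,
define a local measure and its truncation by
\begin{gather*}
\tau_u^x(F)=N^{m-1}\int_{Z_u}\chi(\dist_N(x,y))\,F(y,T_yZ_u)\,d\vol_{2m-2}(y),\\
\tau_u^{x,K}=\frac K{\max(K,\tau_u^x(1))}\,\tau_u^x .
\end{gather*}
The truncation has mass at most $K$ and increases with $K$. We define
$\tau_u^z(\Phi)$ and $\tau^{z,K}_u(\Phi)$ on Euclidean $\C^m$ in the same way,
for $\Phi\in C(\CP^{m-1})$. Since $\int\chi(\dist_N(x,y))\,dx\to1$ uniformly in
$y$, every bounded Borel function $F$ satisfies
\begin{equation}\label{fubini}
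\int_M\tau^x_f(F)\,dx=N^m\big(\mu_N(F)+o(1)\big),
\end{equation}
with an error that is uniform in $f$. In this section we bound the effect of
truncation in terms of
$$\ecal(u)=\int_M\big(\|u(x)\|^2+\log^-\|u(x)\|\big)\,dx .$$

\subsection{Almost independence}
We first apply the argument of \cite[\S3.2]{SZZ} to $1$-jets.

\begin{lem}\label{jets}
There are $a,c,C>0$ such that, for $N\gg0$ and all points $y_1,\dots,y_n$ with
mutual distances $\dist_N\ge a$, the vectors
$\zeta_i=(f(y_i),\nabla f(y_i))\in\C^{m+1}$, written in unitary frames, have
joint density at most $\prod_iCe^{-c|\zeta_i|^2}$.
\end{lem}

\begin{proof}
By \eqref{scaling}, the diagonal blocks of the covariance matrix tend uniformly
to $\pi^{-m}$ times the identity. By \eqref{decay}, and \eqref{submean} in each
variable, the block $(i,j)$ has norm at most $C\dist_N(y_i,y_j)^{-2m-1}$. At
most $C2^{2ml}$ of the points lie within distance $2^la$ of $y_i$, so the sum of
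these norms over $j\ne i$ is $O(a^{-2m-1})$. For large $a$, the spectrum of the
covariance matrix therefore lies in $[\frac12\pi^{-m},2\pi^{-m}]$.
\end{proof}

\begin{lem}\label{average}
There are $c_0,C>0$ with the following property for $N\gg0$. Let $X(x)\ge0$ be a
measurable random function on $M$, and suppose that
$\E\exp\sum_{i=1}^nX(x_i)\le e^{\kappa n}$ whenever $x_1,\dots,x_n$ have mutual
distances at least $a+2$. Then
$\E\exp\big(c_0\int_MX\,dx\big)\le e^{C\kappa N^m}$.
\end{lem}

\begin{proof}
Partition $M$ into the Voronoi cells of a maximal $\frac12$-separated set. There
are at most $CN^m$ cells, each of diameter at most $1$ and of volume at most a
constant $v_0$. Color them with a bounded number $k$ of colors, so that cells of
the same color are at least $a+2$ apart. Choose a color uniformly at random, and
a uniform point $x_i$ in each cell of that color. The average of $\sum X(x_i)$
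over these choices is at least $(kv_0)^{-1}\int X\,dx$. Now apply Jensen's
inequality.
\end{proof}

Since $1/|w|$ is locally integrable on $\C$, Lemma \ref{jets} shows that
$X=\log^-\|f\|$ satisfies the hypothesis of Lemma \ref{average} with a fixed
$\kappa$. Together with \eqref{quad} for $A=P_N$ and the Cauchy--Schwarz
inequality, this gives $\E e^{c_1\ecal(f)}\le e^{CN^m}$ for some $c_1>0$. By
Jensen's inequality, with a new $C$,
\begin{equation}\label{energy}
\E\, e^{t\ecal(f)}\le e^{CtN^m}\qquad\text{for }0\le t\le c_1,\ N\gg0 .
\end{equation}

\subsection{Truncation}

\begin{lem}\label{trunc}
For each $\ep>0$ there is $K_\ep$ such that, for $N\gg0$, all $K\ge K_\ep$ and
all nonzero $u\in H^0(M,L^N)$,
$$\int_M\big(\tau^x_u(1)-\tau_u^{x,K}(1)\big)\,dx\le\ep\,\ecal(u).$$
\end{lem}

\begin{proof}
Fix $\rho>4$ and read $u$ in a scaled chart at $x$. Let $n(r)$ be the Euclidean
volume of its divisor in $\{|z|<r\}$, divided by the volume of the ball of
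radius $r$ in $\C^{m-1}$. Then $n$ is nondecreasing and $\tau_u^x(1)\le Cn(2)$.
Jensen's formula gives
$$n(2)\log\frac\rho2\le\int_2^\rho\frac{n(r)}r\,dr
\le\log\max_{|z|=\rho}|u(z)|+\log^-\|u(x)\|.$$
Put $b(x)=\rho^{-2m}\int_{B(x,2\rho)}\|u\|^2$. By \eqref{submean}, the first term
on the right is at most $C_\rho+\frac12\log b(x)\le C_\rho+b(x)$ for $N\gg0$.
Hence
$$\tau_u^x(1)\le C'_\rho+\frac{C}{\log(\rho/2)}\big(b(x)+\log^-\|u(x)\|\big).$$
Also $\int b\,dx\le C\int\|u\|^2dx$, and the constants $C$ do not depend on
$\rho$. The integrand in the lemma is $(\tau_u^x(1)-K)^+$, so it suffices to take
$\rho$ large and $K_\ep=C'_\rho$.
\end{proof}

\section{The free energy}\label{s-free}

For a bounded Borel function $F$ on $Y$, put
$\La_N(F)=N^{-m}\log\E e^{N^m\mu_N(F)}$. The functionals $\La_N$ are convex, and
are Lipschitz for the sup norm with constant $\frac m\pi\vol(M)$. We compute
their limit and then estimate it from below and from above.

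\subsection{Independent cubes}
A \emph{framed partition} is a finite partition of $M$ into Borel sets $D_\al$
with boundaries of measure zero, each relatively compact in a chart, together
with a smooth unitary frame of the tangent bundle near each $\overline{D_\al}$.
The frames identify the fibers of $Y$ with $\CP^{m-1}$. A \emph{step function} is
a function $F$ on $Y$ with $F_x=\Phi_\al\in C(\CP^{m-1})$ for all $x\in D_\al$.
Every $F\in C(Y)$ is a uniform limit of step functions on finer and finer
partitions.

Fix a framed partition and $R\ge100$. Let $Q_R'\subset Q_R''\subset Q_R$ be the
open cubes in $\C^m$ centered at $0$ with sides $R-4\sqrt R$, $R-2\sqrt R$ and
$R$. Cut the chart containing $D_\al$ into coordinate boxes of side $N^{-1/4}$,
and keep those contained in $D_\al$. In each box let $S$ be the frame at the
center, tile by translates of $N^{-1/2}SQ_R$, and keep the tiles contained in the
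box. We obtain disjoint \emph{cubes} $Q=\psi(Q_R)$, where the $\psi$ are scaled
charts. The number of cubes in $D_\al$ is $(\vol(D_\al)+o(1))N^mR^{-2m}$. Write
$Q'=\psi(Q'_R)$ and $Q''=\psi(Q''_R)$.

Realize the random section as $f=P_NW$, and put $f_Q=P_N(1_QW)$. The holomorphic
sections $f_Q$ are independent and almost surely nonzero. For step functions
$F$, define
\begin{gather*}
\wt\mu_N(F)=N^{-m}\sum_Q\int_{Q'}\tau^{x,K}_{f_Q}(F)\,dx,\qquad
\wt\La_N(F)=N^{-m}\log\E e^{N^m\wt\mu_N(F)},\\
\Delta_N(F)=N^{-m}\log\E e^{N^m|\mu_N(F)-\wt\mu_N(F)|}.
\end{gather*}
These depend on $R$ and $K$, and $\wt\mu_N$ is linear in $F$. On $\C^m$ put
$f_R=P(1_{Q_R}W)$ and
$$p_{R,K}(\Phi)=R^{-2m}\log\E\exp\int_{Q'_R}\tau^{z,K}_{f_R}(\Phi)\,dz .$$
The integral is bounded and is linear in $\Phi$. So $p_{R,K}$ is convex, and
smooth on finite dimensional subspaces.

The covariance of $f_Q$ is $\int_QP_N(x,w)P_N(w,y)\,dw$. By \eqref{scaling},
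along any sequence of cubes with $N\to\infty$, it converges locally uniformly in
the chart $\psi$ to the covariance of $f_R$. Thus $f_Q\to f_R$ in law for locally
uniform convergence, tightness being a consequence of Montel's theorem. If the
cubes lie in $D_\al$, then $F$ tends uniformly to $\Phi_\al$ in these charts. By
Lemma \ref{cont}, the bounded variables $\int_{Q'}\tau^{x,K}_{f_Q}(F)\,dx$
converge in law to $\int_{Q'_R}\tau^{z,K}_{f_R}(\Phi_\al)\,dz$. Independence now
gives
\begin{equation}\label{blocks}
\lim_{N\to\infty}\wt\La_N(F)=\sum_\al\vol(D_\al)\,p_{R,K}(\Phi_\al).
\end{equation}

\begin{prop}\label{approx}
For every step function $F$,
$$\lim_{K\to\infty}\limsup_{R\to\infty}\limsup_{N\to\infty}\Delta_N(F)=0 .$$
\end{prop}

\begin{proof}
Let $\ep>0$ and $K\ge K_\ep$. We claim that there is $C_1=C_1(F,K,\ep)$ such that
\begin{multline}\label{stable}
\big|\tau_u^{x,K}(F)-\tau_{u'}^{x,K}(F)\big|\\
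\le\ep\Big(1+\log^-\|u(x)\|+\int_{B(x,4)}\|u\|^2\Big)
+C_1\int_{B(x,4)}\|u-u'\|^2
\end{multline}
for $N\gg0$, all nonzero holomorphic sections $u,u'$, and all $x$ such that
$B(x,4)$ lies in a single $D_\al$. If not, there are $N_j\to\infty$ and
$x_j,u_j,u_j'$ violating \eqref{stable} with $C_1=j$, and we may assume that
$\al$ is fixed. The left side is at most $2K\sup|F|$. So on $B(x_j,4)$ the $u_j$
are bounded in $L^2$ and $u_j-u_j'\to0$ in $L^2$, while $\|u_j(x_j)\|$ is bounded
below. In the scaled charts given by the frame at $x_j$, subsequences of $u_j$
and $u'_j$ converge on $\{|z|<3\}$ to a common limit that is nonzero at $0$. By
Lemma \ref{cont} the left side tends to $0$, although it exceeds $\ep$. This
proves the claim.

Now start from \eqref{fubini} and truncate by Lemma \ref{trunc}. Discard
$M\setminus\bigcup Q'$, whose volume is at most $CR^{-1/2}N^m$ for $N\gg0$. On
each $Q'$ apply \eqref{stable} with $u=f$ and $u'=f_Q$, noting that
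$B(x,4)\subset Q''$. For $N\gg0$ we obtain
\begin{equation}\label{error}
N^m|\mu_N(F)-\wt\mu_N(F)|\le C(\ep+KR^{-1/2})N^m+C\ep\,\ecal(f)+CC_1\dcal,
\end{equation}
where $\dcal=\sum_Q\int_{Q''}\|f-f_Q\|^2dx$ and $C$ is independent of $\ep,K,R$.

We have $\dcal=\|AW\|_{L^2}^2$, where $A$ has kernel
$\sum_Q1_{Q''}(x)P_N(x,y)1_{M\setminus Q}(y)$. This kernel is dominated by
$\|P_N(x,y)\|$ and vanishes when $\dist_N(x,y)<\frac12\sqrt R$. By \eqref{decay}
and Schur's test, $\|A\|_{\rm op}\le\eta_R$ and $\|A\|_{HS}^2\le\eta_RN^m$, where
$\eta_R\to0$ as $R\to\infty$. So \eqref{quad} gives
$\E e^{t\dcal}\le e^{2t\eta_RN^m}$ for each fixed $t$ and large $R$. Combine this
with \eqref{energy} and \eqref{error} by the Cauchy--Schwarz inequality. For
small $\ep$ we get $\limsup_R\limsup_N\Delta_N(F)\le C\ep$.
\end{proof}

For conjugate exponents $r,r'$, H\"older's inequality gives
\begin{equation}\label{holder}
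r\La_N(F/r)-\tfrac r{r'}\Delta_N(r'F/r)\le\wt\La_N(F)
\le\tfrac1r\La_N(rF)+\tfrac1{r'}\Delta_N(r'F).
\end{equation}
Take $r$ close to $1$, and use the Lipschitz bound for $\La_N$, Proposition
\ref{approx} and \eqref{blocks}. We find that
$$\lim_{K\to\infty}\limsup_{R\to\infty}\limsup_{N\to\infty}
\Big|\La_N(F)-\sum_\al\vol(D_\al)\,p_{R,K}(\Phi_\al)\Big|=0 .$$
In particular $\La_N(F)$ converges. Let $F^\Phi$ be the step function with all
$\Phi_\al=\Phi$, and define $p(\Phi)=\lim_N\La_N(F^\Phi)/\vol(M)$. Then
\begin{equation}\label{p}
\lim_{K\to\infty}\limsup_{R\to\infty}|p_{R,K}(\Phi)-p(\Phi)|=0,
\end{equation}
so the function $p$ depends only on $m$. It is convex and
$\frac m\pi$-Lipschitz, with $p(0)=0$ and $p(\Phi+c)=p(\Phi)+\frac m\pi c$.
Rotating all the frames shows that it is unitarily invariant. Finally,
\begin{equation}\label{Lambda}
\La(F):=\lim_{N\to\infty}\La_N(F)=\int_Mp(F_x)\,dV
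\end{equation}
holds for step functions, and hence for all $F\in C(Y)$ by uniform approximation.

\subsection{Lower bound estimate}\label{s-lower}
We come to the construction described in the introduction.

\begin{prop}\label{lower}
For every $\Phi\in C(\CP^{m-1})$ and every balanced measure $\nu$,
$$\liminf_{t\to\infty}\frac{p(t\Phi)}t\ge\frac m\pi\,\nu(\Phi).$$
\end{prop}

\begin{proof}
Adding a constant, we may assume that $\Phi\ge0$. By Carath\'eodory's theorem,
applied to $\Phi$ and a basis of the Hermitian functions, we may assume that
$\nu$ is a finite sum $\sum_jw_j\de_{[\xi_j]}$, with $w_j>0$ and $|\xi_j|=1$. Put
$\ell_j=\sqrt{mw_j}\,\xi_j$. For fixed $z$, the Hermitian function
$|\xi(z)|^2/|\xi|^2$ has $\sigma$-mean $|z|^2/m$. As $\nu$ is balanced,
\begin{equation}\label{frame}
\sum_j|\ell_j(z)|^2=|z|^2 .
\end{equation}

Let $\vartheta$ be the Weierstrass sigma function of the lattice
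$\Gamma=\sqrt\pi(\Z+i\Z)$. Its zeros are simple and are the points of $\Gamma$,
and $\vartheta(w+\la)=\pm e^{\bar\la w+|\la|^2/2}\vartheta(w)$ for
$\la\in\Gamma$. Thus $\theta(w)=|\vartheta(w)|e^{-|w|^2/2}$ is $\Gamma$-periodic.
Define
$$G(z)=\prod_j\vartheta(\ell_j(z)).$$
By \eqref{frame}, $\|G(z)\|=\prod_j\theta(\ell_j(z))$, and this is bounded by a
constant $C_G$. The divisor of the $j$-th factor is a periodic family of
hyperplanes parallel to $\ker\xi_j$, with volume $mw_j/\pi$ per unit volume of
$\C^m$. Therefore $K_0:=\sup_z\tau^z_G(1)$ is finite, and
\begin{equation}\label{mean}
\lim_{R\to\infty}R^{-2m}\int_{Q_R'}\tau^z_G(\Phi)\,dz=\frac m\pi\,\nu(\Phi).
\end{equation}

The translates $z\mapsto e^{-z\cdot\bar y-|y|^2/2}G(z+y)$, $y\in\C^m$, have
pointwise norm $\|G(z+y)\|$, so they form a normal family. Each limit of them has
pointwise norm $\prod_j\theta(\ell_j(z)+\beta_j)$ for some $\beta_j\in\C$, and so
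is not identically zero. Let $0<\ep<1$. By compactness and Lemma \ref{cont},
there is $\eta>0$ such that, for all $z\in\C^m$ and all entire $u$,
\begin{equation}\label{barrier}
\int_{B(z,4)}\|u-G\|^2\le\eta\quad\Longrightarrow\quad
u\not\equiv0\ \text{ and }\ \tau^{z,K_0}_u(\Phi)\ge\tau^z_G(\Phi)-\ep .
\end{equation}

Put $G_R=P(1_{Q_R}G)$. Since $\|G\|$ is bounded, the kernel $P$ reproduces $G$,
and its Gaussian decay gives $\sup_{Q''_R}\|G-G_R\|\to0$ as $R\to\infty$. Also
$\E\|f_R(z)\|^2\le\pi^{-m}$. By Markov's inequality there is $b>0$, depending
only on $m,\eta,\ep$, with the following property: for all large $R$ and each
$z\in Q_R'$, the function $u=G_R+f_R/b$ satisfies the hypothesis of
\eqref{barrier} with probability at least $1-\ep$. Since $\Phi\ge0$, it follows
that for all $K\ge K_0$,
\begin{equation}\label{shifted}
\E\,\tau^{z,K}_{f_R+bG_R}(\Phi)\ge(1-\ep)\,\tau^z_G(\Phi)-\ep
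\qquad(z\in Q'_R).
\end{equation}

The function $f_R+bG_R$ is obtained by shifting $W$ by $k=b1_{Q_R}G$, and
$\|k\|^2_{L^2}\le b^2C_G^2R^{2m}$. For a bounded functional $H$, the
Cameron--Martin formula and Jensen's inequality give
$$\log\E e^{H(W)}\ge\E H(W+k)-\|k\|^2_{L^2}.$$
Apply this to $H=t\int_{Q_R'}\tau^{z,K}_{f_R}(\Phi)\,dz$, and use
\eqref{shifted}, \eqref{mean} and \eqref{p}. We obtain
$$p(t\Phi)\ge t\Big((1-\ep)\frac m\pi\nu(\Phi)-\ep\Big)-b^2C_G^2
\qquad(t>0).$$
The last term does not depend on $t$. Divide by $t$, let $t\to\infty$, and then
let $\ep\to0$.
\end{proof}

\subsection{Upper bound estimates}

\begin{prop}\label{upper}
{\rm(a)} For every $\Phi\in C(\CP^{m-1})$,
$\lim_{t\downarrow0}p(t\Phi)/t=\frac m\pi\sigma(\Phi)$.

{\rm(b)} If $0\le\Phi_j\le1$ are continuous and $\sigma(\Phi_j)\to0$, then
$p(t\Phi_j)\to0$ for each $t>0$.
\end{prop}

\begin{proof}
(a) By convexity, the limit $p'(\Phi)$ exists and is sublinear in $\Phi$. For
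$0<t\le\frac12$, the inequalities of Cauchy--Schwarz and Jensen give
$$\La_N(\pm tF^\Phi)\le\tfrac12\wt\La_N(\pm2tF^\Phi)+t\Delta_N(F^\Phi).$$
Add the two inequalities, let $N\to\infty$, divide by $t$, and let
$t\downarrow0$. Since $t\mapsto p_{R,K}(t\Phi)$ is differentiable and vanishes at
$0$, we get
$$\vol(M)\big(p'(\Phi)+p'(-\Phi)\big)\le2\limsup_N\Delta_N(F^\Phi).$$
By Proposition \ref{approx}, $p'(\Phi)+p'(-\Phi)\le0$, so $p'$ is linear. It is
bounded and unitarily invariant, and $p'(1)=m/\pi$. Hence $p'=\frac m\pi\sigma$.

(b) Let $0\le\Phi\le1$ and $F=F^\Phi$. Let $x_1,\dots,x_n$ have mutual distances
at least $a+2$. Write $\varrho_y$ for the joint density of the values and first
derivatives of $f$ at points $y_i\in B(x_i,1)$. The Kac--Rice formula, that is,
the coarea formula (compare \cite[Theorem 2.1]{BSZ}), gives
$$\E\prod_i\tau_f^{x_i}(F)=\iint\varrho_y(0,\xi)
\prod_i\chi(\dist_N(x_i,y_i))\,F(y_i,[\xi_i])\,|\xi_i|^2\,d\xi\,dy .$$
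By Lemma \ref{jets} and polar coordinates, this is at most $(C\sigma(\Phi))^n$.
The corresponding bound holds for each subset of the points. Since
$e^{sX}\le1+C_{s,K}X$ for $0\le X\le K$, expanding the product gives
$$\E\exp\sum_is\,\tau_f^{x_i,K}(F)\le\big(1+C'_{s,K}\,\sigma(\Phi)\big)^n.$$
Lemma \ref{average}, with $s=2t/c_0$, now yields
$$\E\exp\Big(2t\int_M\tau_f^{x,K}(F)\,dx\Big)\le e^{C_{t,K}\sigma(\Phi)N^m}.$$
For $K=K_\ep$, Lemma \ref{trunc} and \eqref{fubini} give
$N^m\mu_N(F)\le\int\tau_f^{x,K}(F)\,dx+\ep\ecal(f)+o(N^m)$. If $2t\ep\le c_1$, we
conclude from \eqref{energy} and the Cauchy--Schwarz inequality that
$$0\le\vol(M)\,p(t\Phi)\le C_{t,K}\,\sigma(\Phi)+Ct\ep .$$
Take $\Phi=\Phi_j$, let $j\to\infty$, and then let $\ep\to0$.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{main}}
By \eqref{Lambda}, $I$ is the Legendre transform of $\La$, so it is convex and
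lower semicontinuous. Since $\mcal$ is compact, the large deviation upper bound
for closed sets is the Chernoff bound \cite[Theorem 4.5.3]{DZ}.

For the lower bound, let $I(\mu)<\infty$. A neighborhood of $\mu$ contains a set
$\{\mu':|\mu'(\mathbf F)-y|<3\de\}$, where $\mathbf F\in C(Y,\R^d)$ and
$y=\mu(\mathbf F)$. Approximate $\mathbf F$ uniformly by vector valued step
functions $\mathbf F^j$. By Proposition \ref{approx}, applied to multiples of
their components, we can choose $K_j$ and $R_j$ so that the vectors
$X_{N,j}=\wt\mu_N(\mathbf F^j)$ satisfy
\begin{equation}\label{good}
\lim_{j\to\infty}\limsup_{N\to\infty}N^{-m}\log
\E e^{tN^m|\mu_N(\mathbf F)-X_{N,j}|}=0\qquad\text{for all }t>0 .
\end{equation}
By \eqref{blocks}, the functions $H_j(\la)=\lim_N\wt\La_N(\la\cdot\mathbf F^j)$
are finite, smooth and convex on $\R^d$. The G\"artner--Ellis theorem
\cite[Theorem 2.3.6]{DZ} shows that $X_{N,j}$ satisfies a large deviation
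principle whose rate is the Legendre transform $H_j^*$. By \eqref{good} and
H\"older's inequality as in \eqref{holder}, $H_j(\la)\to\La(\la\cdot\mathbf F)$.
The convergence is locally uniform by convexity.

We have $\la\cdot y-\La(\la\cdot\mathbf F)\le I(\mu)$ for all $\la$. So for large
$j$ the function $\la\cdot y-H_j(\la)-\de|\la|$, which vanishes at $0$, is
negative on the sphere $|\la|=(I(\mu)+1)/\de$. It therefore has a maximum at a
point $\la_j$ inside this sphere. The point $y_j=\nabla H_j(\la_j)$ satisfies
$|y-y_j|\le\de$ and $\la_j\cdot(y-y_j)=\de|\la_j|$. Hence, as $j\to\infty$,
$$H_j^*(y_j)=\la_j\cdot y_j-H_j(\la_j)\le\la_j\cdot y-H_j(\la_j)\le I(\mu)+o(1).$$
It follows that
$$\liminf_{N\to\infty}N^{-m}\log\prob\{|X_{N,j}-y|<2\de\}\ge-I(\mu)-o(1).$$
By \eqref{good}, the event $|\mu_N(\mathbf F)-X_{N,j}|\ge\de$ has probability at
most $e^{-(I(\mu)+1)N^m}$ for large $j$ and $N\gg0$. This proves the lower bound.

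(i) The large deviation principle on the compact space $\mcal$ implies that $I$
vanishes somewhere. If $I(\mu)=0$, then $\mu(F)\le\La(tF)/t$ for $t>0$. By
Proposition \ref{upper}(a) and bounded convergence, $\mu(F)\le\mu_*(F)$ for all
$F\in C(Y)$. Hence $\mu=\mu_*$.

(ii) The lower bound and \eqref{rigid} show that $I=\infty$ outside $\bcal$. Let
$I(\mu)<\infty$, and let $E\subset Y$ be compact with $\mu_*(E)=0$. Choose
continuous functions $0\le F_j\le1$ decreasing to $1_E$. Then
$\sigma((F_j)_x)\to0$ for almost every $x$. By Proposition \ref{upper}(b),
$$t\mu(E)\le I(\mu)+\La(tF_j)\longrightarrow I(\mu)\qquad(j\to\infty)$$
for every $t>0$. Thus $\mu(E)=0$.

(iii) Varadhan's lemma \cite[Theorem 4.3.1]{DZ} gives
$\La(tF)=\sup_{\mu'}\{t\mu'(F)-I(\mu')\}$. Let $\mu\in\bcal$, with balanced fiber
measures $\nu_x$. By Proposition \ref{lower} and Fatou's lemma, for every
$F\in C(Y)$,
$$\sup_{I(\mu')<\infty}\mu'(F)\ge\liminf_{t\to\infty}\frac{\La(tF)}t
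\ge\frac m\pi\int_M\nu_x(F_x)\,dV=\mu(F).$$
By the Hahn--Banach theorem, $\mu$ lies in the closure of the convex set
$\{I<\infty\}$.\qed

\subsection{Completion of the proofs}
We need two facts about a single fiber.

\begin{lem}\label{extreme}
If $\nu$ maximizes or minimizes $\nu(\Phi)$ among balanced measures, then $\Phi$
agrees $\nu$-almost everywhere with a Hermitian function.
\end{lem}

\begin{proof}
Write $\Phi=A+u$, with $A$ Hermitian and $u$ orthogonal in $L^2(\nu)$ to all
Hermitian functions. These include the constants, and $u$ is bounded. So
$(1+\ep u)\nu$ is balanced for small $\ep$ of either sign. It gives $\Phi$ the
integral $\nu(\Phi)+\ep\nu(u^2)$, and hence $\nu(u^2)=0$.
\end{proof}

\begin{lem}\label{metric}
If $g$ is Hermitian at $x$, then $F^g_x$ is Hermitian. Conversely, if $F_x^g$
agrees with a Hermitian function on a set of positive $\sigma$-measure, then $g$
is Hermitian at $x$.
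\end{lem}

\begin{proof}
Extend the dual metric $g^*$ complex bilinearly. For $(1,0)$-covectors put
$A_0(\xi)=g^*(\xi,\bar\xi)$ and $q(\xi)=g^*(\xi,\xi)$. Then $g$ is Hermitian at
$x$ if and only if $q\equiv0$. Write $\xi=a+ib$ with $a,b$ real. Then
$$F^g_x([\xi])=\frac{dV_g}{dV}\,\frac{|a\wedge b|_g}{|a\wedge b|_\om}
=\frac{dV_g}{dV}\,\frac{\sqrt{A_0(\xi)^2-|q(\xi)|^2}}{2|\xi|^2},$$
which proves the first assertion. This function is positive and real analytic on
$Y_x$. Under the second hypothesis, therefore, $\sqrt{A_0^2-|q|^2}=A$
identically, for a positive Hermitian form $A$. Thus
$$(A_0+A)(A_0-A)=q\,\bar q\qquad\text{in }\C[\xi,\bar\xi].$$
The bilinear form $A_0+A$ has rank $m\ge2$, so it is irreducible. It involves
both $\xi$ and $\bar\xi$, so it divides neither $q$ nor $\bar q$ unless $q=0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{integrands}}\label{s-int}
Let $\phi(\mu)=\mu(1_UF)$, so that $X_N=\phi(\mu_N)$. Measures in $\bcal$ give no
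mass to $Y|_{\partial U}$. Hence $\phi:\mcal\to\R$ is continuous at every point
of $\bcal$, and in particular wherever $I<\infty$. By the contraction principle
\cite[Theorem 4.2.1 and the remarks after it]{DZ}, $X_N$ satisfies a large
deviation principle with speed $N^m$ and rate
$$J(v)=\min\{I(\mu):\mu\in\bcal,\ \phi(\mu)=v\}.$$
This function is convex and lower semicontinuous, and it vanishes only at $v_*$.

Disintegration shows that $\phi(\bcal)\subset[v_-,v_+]$. The endpoints are
approached by measures whose fiber measures are constant on the pieces of a fine
framed partition. As $\bcal$ is compact and convex, $\phi(\bcal)=[v_-,v_+]$. By
Theorem \ref{main}(iii), the interval $\{J<\infty\}$ is dense in $[v_-,v_+]$. So
$J$ is finite and continuous on $(v_-,v_+)$, and it is monotone on each side of
$v_*$. This gives the two asymptotic formulas of Theorem \ref{volumes}(a) for
$X_N$, with strict or weak inequalities in the events. Moreover, the closure of
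$\{\mu:\phi(\mu)\notin[v_--\de,v_++\de]\}$ is disjoint from $\bcal$. So
\eqref{rigid} gives the estimate of Theorem \ref{volumes}(b) for $X_N$.

If $F_x$ is Hermitian for all $x\in U$, then $v_-=v_*=v_+$, and the first
assertion follows. Otherwise $F_x$ is not Hermitian on a nonempty open subset of
$U$. Since $\sigma$ has full support, Lemma \ref{extreme} gives $v_-<v_*<v_+$.
For small $\de$, the limit in the theorem is then
$\min\{J(v_*-\de),J(v_*+\de)\}\in(0,\infty)$.\qed

\subsubsection{Proof of Theorem \ref{volumes}}
Apply \S\ref{s-int} to $F=F^g>0$, and use Lemma \ref{metric}. It remains only to
show that $J\to\infty$ at $v_\pm$ in the non-Hermitian case. By lower
semicontinuity, it suffices to show that $J(v_\pm)=\infty$.

Suppose that $I(\mu)<\infty$ and $\phi(\mu)=v_+$. By Theorem \ref{main}(ii), for
almost every $x\in U$ the fiber measure $\nu_x$ is absolutely continuous with
respect to $\sigma$ and maximizes $\nu(F^g_x)$ among balanced measures. By Lemmas
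\ref{extreme} and \ref{metric}, $g$ is Hermitian almost everywhere on $U$, and
hence everywhere on $U$. This is a contradiction. The argument for $v_-$ is the
same.\qed

\subsubsection{Proof of Theorem \ref{limits}}
Condition (i) is closed and holds for every $\mu_N$, so (iii) implies (i). For
$N\gg0$ almost every section has a smooth divisor, by Bertini's theorem. So (ii)
implies (iii) by a diagonal argument. We prove that (i) implies (ii).

Suppose first that $\om'=\pi T_\mu$ is a smooth K\"ahler form. Then
$\om'=\frac i2\Theta_{h'}$ for a smooth metric $h'$ on $L$, with Gaussian
measures $\ga'_N$. Let $w\in C(Y)$ be the ratio of the volume elements of $\om'$
and $\om$ on hyperplanes. The tangent measure of a section with respect to $\om'$
is $w\mu_N$, and $w\mu$ belongs to the set $\bcal$ of $\om'$. Theorem \ref{main}
for $h'$ gives $\ga_N'\{\mu_N\in\ocal\}\ge e^{-CN^m}$. This event is a cone in
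$H^0(M,L^N)$, and the Gaussian measure of a cone is the proportion of the unit
ball that it occupies. The two $L^2$ norms are within a factor $e^{CN}$ of each
other, and the dimension is $O(N^m)$. Therefore
$$\ga_N\{\mu_N\in\ocal\}\ge e^{-CN^{m+1}}\ga_N'\{\mu_N\in\ocal\},$$
which proves (ii) for such $\mu$.

It remains to show that every $\mu$ satisfying (i) is a limit of such measures.
Write $T=T_\mu$. Split $\mu=\mu_a+\mu_s$ and $T=T_a+T_s$ according to the
Lebesgue decomposition of $\bar\mu$ with respect to $dV$. We use two published
results.

The first is the theorem of De Philippis and Rindler \cite[Theorem 1.1]{DR},
applied in local coordinates to the equation $dT=0$. It says that at almost every
point for the singular part, the density $\beta$ of $T$ satisfies
$\eta\wedge\beta=0$ for some real covector $\eta\ne0$. Then $\beta\wedge\beta=0$,
so the positive form $\beta$ has rank one. By Lemma \ref{rank}, $\mu_s$ is the
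only positive measure with current $T_s$.

The second is Boucksom's form of Demailly's regularization
\cite[Theorem 2.4]{Bo}. It provides currents
$T_j=\om/\pi+i\partial\bar\partial u_j\ge-o(1)\,\om$ with analytic singularities,
such that $T_j\to T$ weakly and $(T_j)_a\to T_a$ almost everywhere. In
particular, $u_j$ is smooth outside a proper analytic set and tends to $-\infty$
along it. Compose $u_j$ with a smooth convex nondecreasing function that is the
identity on $[-k_j,\infty)$ and is constant on $(-\infty,-k_j-1]$, where $k_j$ is
sufficiently large. This gives smooth forms $\theta_j'\ge-o(1)\,\om$ in $c_1(L)$
that converge to $T$ weakly and to $T_a$ in measure.

If $\ep_j\to0$ slowly enough, the forms $\theta_j=(1-\ep_j)\theta'_j+\ep_j\om/\pi$
are K\"ahler, and $\theta_j\ge(1-\ep_j)T_a$ on Borel sets $E_j$ with
$\vol(M\setminus E_j)\to0$. By measurable diagonalization, the semipositive form
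$\theta_j-(1-\ep_j)1_{E_j}T_a$ is the current of a positive measure $\rho_j$ on
$Y$. Every subsequential limit of $\rho_j$ has current $T-T_a=T_s$, so
$\rho_j\to\mu_s$. The measures $(1-\ep_j)1_{E_j}\mu_a+\rho_j$ therefore converge
to $\mu$, and their currents are the K\"ahler forms $\theta_j$.\qed

\end{document}
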